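# Perceptron Training by Quantum Counting Alone: Optimal Exponents at Fixed Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum version space training learns about a data set only by counting the examples that a hyperplane classifies correctly. We study all quantum algorithms with this kind of access, allowing hyperplanes to be chosen adaptively and in superposition. For $N$ examples with margin $\gamma\le 1/8$, in dimension at least a constant times $\log N$, we prove that $\Omega(N/\sqrt\gamma)$ queries are necessary. The proposed scaling $\sqrt{N/\gamma}$ is therefore unattainable by counting alone. We also give a counting algorithm that uses $N\,\mathrm{poly}(\log N,1/\gamma)$ queries in every dimension. If each verdict is flipped with a fixed, known probability in $(0,1/2)$, the optimal exponent changes: at fixed margin $\gamma\le1/8$, under the same condition on the dimension, the query complexity is $N^{5/4\pm o(1)}$. The upper bound rests on a new method for finding a negative amplitude in a quantum state. The lower bound turns a generalization argument from learning theory into a bound on polynomial degree.

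## I. Introduction

Quantum search [1] is a main source of provable speedups in machine learning. The perceptron is a natural test of these speedups. Its training problem is to find a hyperplane that separates $N$ labeled points in $\mathbb R^M$, given that one exists with margin $\gamma$.

Kapoor, Wiebe and Svore [2] proposed two quantum approaches. *Online training* searches for a misclassified example and reads it, using $\tilde O(\sqrt N/\gamma^2)$ queries in total. Later sublinear algorithms also address individual examples [3]. *Version space training* searches among hyperplanes instead, and was stated to cost $O(N/\sqrt\gamma)$. Liao, Sanders and Byrnes [4] tested each hyperplane by quantum counting. They obtained the optimal cost $\Theta(\sqrt{NK})$ for searching an unstructured list of $K$ hyperplanes, and inferred the cost $\Theta(\sqrt{N/\gamma})$ for training. Sun, Roget, Di Molfetta and Kadri [5] showed that the underlying estimate $K\approx1/\gamma$ fails in higher dimensions, and corrected the guarantee to about $\sqrt{N/\gamma^{M+1}}$.

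That correction concerns randomly sampled hyperplanes. It leaves open whether counting can reach $\sqrt N$ queries when the hyperplanes are chosen well.

In this paper, we show that it cannot, and we determine the exponent of $N$ that counting does reach.

| Access | Lower bound | Upper bound |
|---|---|---|
| Counting | $\Omega(N/\sqrt\gamma)$ | $N\,\mathrm{poly}(\log N,1/\gamma)$ |
| Counting with fixed, known noise | $N^{5/4-o(1)}$ | $N^{5/4+o(1)}\,\mathrm{poly}(1/\gamma)$ |

The lower bounds require $\gamma\le1/8$ and $M\ge C\log N$ for an absolute constant $C$. They do not apply to algorithms that can follow an individual example from one hyperplane to another. The upper bounds hold in every dimension. We do not determine the optimal power of $\gamma$.

Counts are a special case of correlational statistical queries, which Feldman showed to be weak for halfspaces when answers have limited precision [6]. Here an algorithm can resolve a count exactly and pays for the precision it uses. Our noisy bounds are closest in method to the algorithm of Belovs [7] and the lower bound of Bun, Kothari and Thaler [8] for $k$-distinctness. Other borrowed ideas are credited where they are used.

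Section II defines the model, and Sec. III explains the basic idea. Section IV gives the algorithms, Sec. V proves the lower bounds, and Sec. VI concludes.

## II. Background

### A. Perceptrons

The data are $N$ pairs $(x_i,y_i)$, with $x_i\in\mathbb R^M$, $\|x_i\|\le1$ and $y_i=\pm1$. Repetitions are allowed. Write $\bar x=(x,1)$. A hyperplane $p=(w,b)$ assigns to $x$ the label $\operatorname{sgn}(p\cdot\bar x)$, where $\operatorname{sgn}0=1$. The data have margin $\gamma\in(0,1]$ if $y_i(w\cdot x_i+b)\ge\gamma$ for all $i$, for some unit vector $w$ and some $b$.

Let $L(p)$ be the number of examples that $p$ classifies correctly, and let $E(p)=N-L(p)$. Then

$$
\chi(p):=\frac{2L(p)}N-1=\frac1N\sum_i y_i\operatorname{sgn}(p\cdot\bar x_i).\tag{1}
$$

### B. Training by counting

A *counting oracle* with noise $\eta\in[0,1/2)$ is a unitary, controlled on $p$, such that

$$
U|p\rangle|0\rangle=|p\rangle\Big(\sqrt{a(p)}\,|1\rangle|\alpha_p\rangle+\sqrt{1-a(p)}\,|0\rangle|\beta_p\rangle\Big),\qquad a(p)=\eta+(1-2\eta)\frac{L(p)}N .
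$$

The unit vectors $\alpha_p,\beta_p$ are arbitrary. This is the probability oracle of Ref. [9], applied to the training accuracy. A query is a possibly controlled call to $U$ or $U^\dagger$. The register $p$ ranges over a finite set chosen by the algorithm, such as an arbitrarily fine grid.

**Problem 1.** Given $N,M,\gamma,\eta$ and any counting oracle for a data set with margin $\gamma$, output $p$ with $E(p)=0$, with probability at least $2/3$.

Let $f(i,p)\in\{0,1\}$ indicate that $p$ classifies example $i$ correctly. Evaluating $f$ on a uniform superposition of indices gives a counting oracle with $\eta=0$, and this is all that the algorithm of Ref. [4] needs. Positive $\eta$ describes a coherent evaluation that flips the verdict with probability $\eta$. It also describes a data set diluted by pairs of identical points with opposite labels.

Our noiseless lower bound holds for a stronger oracle. The *shuffled oracle* gives unrestricted quantum access to $f(\pi_p(i),p)$, where each $\pi_p$ is a fixed, unknown permutation. Every algorithm for the multi-criterion search of Ref. [4], which seeks an all-ones column of $f$, works unchanged with this oracle.

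### C. Quantum subroutines

We use four known tools. In each, $\delta$ is the permitted error.

1. **Amplitude estimation** [10]. If a circuit accepts with probability $a$, then $O(T\log(1/\delta))$ calls give $\hat a$ with $|\sqrt{\hat a}-\sqrt a|\le1/T$. A Hadamard test similarly estimates a real amplitude within $O(1/T)$.
2. **Block encodings** [11]. A unitary block-encodes a matrix if that matrix is a specified block of it. Block encodings can be multiplied, and combined linearly with weights of total absolute value at most 1. If all nonzero singular values of the matrix are at least $s$, then $O(s^{-1}\log(1/\delta))$ calls apply any chosen phase to its kernel.
3. **Fixed-point amplification** [12]. Given a state $\Psi$ and a projector $\Pi$ with $\|\Pi\Psi\|\ge s$, one obtains $\Pi\Psi/\|\Pi\Psi\|$ using $O(s^{-1}\log(1/\delta))$ phase shifts on $\Psi$ and on $\Pi$.
4. **Variable-time amplification** [13]. Suppose a procedure stops after a random number $t\le t_{\max}$ of queries, has $\mathbb E t^2\le\bar t^{\,2}$, and reports success with probability at least $P$. Its output conditioned on success can be sampled with $(t_{\max}+\bar t/\sqrt P)\,\mathrm{polylog}(t_{\max}/(P\delta))$ queries.

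## III. Training by counting: the basic idea

Scatter $N$ positive examples on a sphere of dimension about $\log N$, and hide one negative example among them. A hyperplane that cuts off a fraction $q$ of the sphere affects the hidden example with probability $q$. It also makes about $qN$ errors, so changing its count by one changes its counting angle by only about $1/(N\sqrt q)$. The mean squared change is about $1/N^2$ for every $q$. This suggests a lower bound of $N$ queries.

The same example suggests an algorithm. A Fourier transform of the counts produces a superposition of the data locations for about $\sqrt N$ queries. A candidate location can be tested for another $\sqrt N$ queries, because hyperplanes with few errors are cheap to count. Searching over the candidates then costs about $N$.

With noise, resolving any count costs about $N$ queries, and direct search costs $N^{3/2}$. We improve on this by holding $m$ partly completed tests in superposition. Preparing them costs $N\sqrt m$, but reflecting about their joint state costs only $N$. The total is $N(\sqrt m+\sqrt{N/m})$, which is of order $N^{5/4}$ at $m=\sqrt N$.

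## IV. Training by counting: more detailed proof

In this section, $\lesssim$ hides a factor $\mathrm{poly}(\log N,1/\gamma)$, and $\eta$ is fixed. A quantity is *negligible* if it can be made smaller than any fixed power of $\gamma/N$ by adjusting constants. All subroutines are run with negligible error.

We describe the algorithms with real parameters. Rounding them to a fine grid is harmless. The oracle is called either on a hyperplane that can be rounded beforehand, or on an average over hyperplanes whose bias has bounded density.

### A. Reduction to one update

With probability $0.99$, a random projection to $O(\gamma^{-2}\log N)$ dimensions, followed by rescaling, preserves a constant fraction of the margin [14]. Hyperplanes for the projected data pull back to hyperplanes for the original data. We may therefore assume $M\lesssim1$.

Set $z_i=y_i\bar x_i/\|\bar x_i\|$ and $g=\gamma/4$. The separator can be chosen with $|b|\le2$, so some unit vector $p^*$ satisfies $p^*\cdot z_i\ge g$ for all $i$. Call a unit vector $v$ *valid* if $p^*\cdot v\ge3g/4$. An *update* for a unit vector $p_0$ is a valid $v$ with $p_0\cdot v\le g/4$.

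We use the perceptron bound [15] in the following form.

**Lemma 1.** Let $r_0=0$ and $r_{j+1}=r_j+v_j$, with $\|v_j\|\le1$ and $r_j\cdot v_j\le\epsilon\|r_j\|$. Suppose some $q$ with $\|q\|\le1$ satisfies $q\cdot v_j\ge2\epsilon$ for all $j$. Then there are at most $\epsilon^{-2}$ steps.

*Proof.* We have $\|r_{j+1}\|^2\le\|r_j\|^2+2\epsilon\|r_j\|+1$, so induction gives $\|r_j\|\le\sqrt j+j\epsilon$. Also $\|r_j\|\ge q\cdot r_j\ge2j\epsilon$. ∎

Take $p_0=r_j/\|r_j\|$, starting from an arbitrary unit vector. Amplitude estimation determines $E(p_0)$ exactly with $\lesssim N$ queries. By Lemma 1, training reduces to finding an update $O(\gamma^{-2})$ times, each time knowing that $E(p_0)\ge1$.

Both algorithms use the Fourier sums $Y(\omega)=\sum_iy_ie^{i\omega\cdot x_i}$. We obtain them from Barron's representation of plane waves by halfspaces [16].

**Lemma 2.** For $\Lambda\ge1$, two queries block-encode the diagonal operator with entries $(1-2\eta)Y(\omega)/(2\Lambda N)$, for $\|\omega\|\le\Lambda$.

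*Proof.* Let $Z$ be the Pauli operator on the verdict qubit. Then $-U^\dagger ZU$ block-encodes the diagonal entries $2a(p)-1=(1-2\eta)\chi(p)$. For $|s|\le1$,

$$
e^{i\lambda s}=\cos\lambda+\frac{i\lambda}2\int_{-1}^1e^{i\lambda t}\operatorname{sgn}(s-t)\,dt .
$$

Write $\omega=\lambda w$ with $\|w\|=1$ and $\lambda\ge0$, and put $s=w\cdot x_i$. By Eq. (1), $Y(\omega)/N$ is a linear combination of values of $\chi$ with total weight at most $1+\lambda\le2\Lambda$. ∎

### B. Counting without noise

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\ell$ be a large constant times $\sqrt{\log(N/\gamma)}$, and put $\sigma=g^2/(64\ell)$. Define

$$
\bar E(p)=\sum_i\Phi(-p\cdot z_i/\sigma),\qquad B(p)=\sum_i\varphi(p\cdot z_i/\sigma).
$$

The first sum is a smoothed error count. The second measures how many examples lie near the hyperplane. As in reductions from separation to membership [17], a smoothed gradient supplies a constraint.

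**Lemma 3.** For $\eta=0$ and $\|p\|\le1$, there is a procedure $\mathrm{Probe}(p)$ with the following properties, except with negligible probability. If it stops, it returns a valid $v$ with $|p\cdot v|\le g/16$. If $B(p)\ge\varphi(1)$, it stops after $t$ queries, where

$$
t^2\lesssim \frac{N\bar E(p)}{B(p)^2}+\frac N{B(p)} .
$$

The proof is in Appendix A.

**Lemma 4.** If $\eta=0$ and $h=E(p_0)\ge1$, an update can be found with $\lesssim N$ queries.

*Proof.* We first construct a sampler of data locations. Let $\psi$ be the square root of the centered Gaussian density with standard deviation $\sigma/(\ell\sqrt M)$ in each coordinate. Its Fourier transform $\hat\psi$ has negligible mass outside a ball of radius $\Lambda\lesssim1$.

Prepare $\hat\psi$, apply Lemma 2, transform back, and measure. If the block encoding fails, stop. Otherwise we obtain a point $x$. Up to negligible error, its subprobability density is

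$$
\pi(x)=\frac1{(2\Lambda N)^2}\Big(\sum_iy_i\psi_0(x-x_i)\Big)^2,
$$

where $\psi_0$ is $\psi$ cut off at radius $\sigma$.

Let $s(x)$ be the number of examples within distance $\sigma$ of $x$. They share a label, because oppositely labeled points are at least $2\gamma$ apart. Together with Cauchy–Schwarz, this gives

$$
\sum_i\psi_0(x-x_i)^2\le(2\Lambda N)^2\pi(x)\le s(x)\sum_i\psi_0(x-x_i)^2.\tag{2}
$$

> **Algorithm 1: one attempt to find an update.**
>
> 1. Sample $x$. Let $P_x$ project onto $\bar x^\perp$. Set $r=0$ and $J=\lceil2/\sigma\rceil$.
> 2. Repeat $\lceil256/g^2\rceil+1$ times:
>    - Set $p=r/\|r\|$, or $p=0$ if $r=0$.
>    - Interleave runs of Probe at $p_j=(1-j/J)p_0+(j/J)p$, for $0\le j\le J$, until one returns a vector $v$.
>    - If $p_0\cdot v\le g/4$, report success with $v$. Otherwise set $r\leftarrow r+P_xv$.
> 3. Report failure.

By Lemma 3, a reported vector is an update.

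*Running time.* For $|a-a'|\le1$ we have $|\Phi(a)-\Phi(a')|\le2\varphi(a)+2\varphi(a')$. For $a\ge0$ we have $\Phi(-a)\le2\varphi(a)$. With $B_*=\max_jB(p_j)$, these inequalities give

$$
\bar E(p_j)\le h+(4J+2)B_*\quad\text{for all }j.
$$

Since $p\cdot\bar x=0$, we also have $B_*\ge B(p)\ge\varphi(1)s(x)$. Apply Lemma 3 at the point attaining $B_*$. The whole attempt then has $t^2\lesssim Nh/s(x)$. We may thus abort it at some $t_{\max}\lesssim N$. The second inequality in (2) gives $\mathbb Et^2\lesssim h$.

*Success probability.* By the first inequality in (2), with probability $\gtrsim h/N^2$ the point $x$ is within $\sigma$ of a misclassified $x_i$. We show that the attempt then succeeds.

Since $p_0\cdot z_i\le0<p^*\cdot z_i$, some convex combination $q$ of $p_0$ and $p^*$ has $q\cdot z_i=0$. Hence $\|q-P_xq\|\le\sigma$. In an unsuccessful round, both $p_0\cdot v$ and $p^*\cdot v$ exceed $g/4$, so

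$$
q\cdot P_xv\ge g/4-\sigma\ge g/8 .
$$

Moreover, $p_j\cdot v\le g/16<p_0\cdot v$ forces $p\cdot v\le g/16$. Therefore $r\cdot P_xv\le g\|r\|/16$. Lemma 1 allows at most $256/g^2$ unsuccessful rounds.

Variable-time amplification now costs $\lesssim N+\sqrt h/\sqrt{h/N^2}=2N$ queries. ∎

### C. Counting with noise

The next lemma is independent of perceptrons. It uses the setup-and-reflect scheme of quantum walk search, spectral gap amplification, and state preparation along a slowly varying path [18].

**Lemma 5.** Suppose a unitary block-encodes the column vector $c/A$, where $c\in\mathbb R^n$ and $A\ge\sqrt n$. With $An^{1/4}\,\mathrm{polylog}(A/\delta)$ calls and error probability at most $\delta$, one can return an index $u$ with $c_u\le-1/4$, or correctly report that no entry is at most $-1$.

*Proof.* Suppose $c_{u^*}\le-1$. Let $J$ be a large constant times $\log(2n)$. By trying $O(\sqrt J\log(2A))$ values, we may assume that we know $t\le-1$ with $1\le c_{u^*}/t\le1+1/(2\sqrt J)$. Put

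$$
\alpha_u=1+2i(c_u/t-1).
$$

Then $|\alpha_u|\ge1$ for all $u$, and $|\alpha_{u^*}|^{2J}\le e$. If $c_u>-1/2$, then $|\alpha_u|^2\ge2$.

Give each index its own register, with basis $|\varnothing\rangle,|0\rangle,\dots,|J\rangle$. For $0\le s\le1$, let $\Psi_s$ be the normalization of

$$
\bigotimes_u\Big(|\varnothing\rangle+s\sum_{j=0}^J\alpha_u^{-j}|j\rangle\Big).
$$

*Phase shifts on $\Psi_s$.* On register $u$, define $D_u$ by

$$
(D_u\lambda)_\varnothing=0,\qquad (D_u\lambda)_0=\lambda_0-s\lambda_\varnothing,\qquad (D_u\lambda)_j=\alpha_u\lambda_j-\lambda_{j-1}\quad(j\ge1).
$$

Its kernel is spanned by the $u$th factor of $\Psi_s$. Subtract from any $\lambda$ the kernel vector with the same $\varnothing$ coordinate. Since $|\alpha_u|\ge1$, the remainder $\lambda'$ satisfies $|\lambda'_j|\le\sum_{l\le j}|(D_u\lambda)_l|$. Thus $\|\lambda'\|\le(J+1)\|D_u\lambda\|$, and the nonzero singular values of $D_u$ are at least $1/(J+1)$.

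Let $\mathcal D=\sum_u|u\rangle\otimes D_u$. Then $\mathcal D^\dagger\mathcal D=\sum_uD_u^\dagger D_u$ is a sum of terms on different registers. So $\mathcal D$ has kernel spanned by $\Psi_s$, and obeys the same bound on its nonzero singular values.

Write $D_u=D'_u+c_uD''_u$, where $D'_u$ and $D''_u$ are known and have norms at most 4 and 2. Then

$$
\mathcal D=\sum_u|u\rangle\otimes D'_u+\Big(\sum_u|u\rangle\langle u|\otimes D''_u\Big)(c\otimes I).
$$

The first term is known and has norm at most $4\sqrt n$. The second is a known operator of norm at most 2, applied after $c\otimes I$. One call therefore block-encodes $\mathcal D/(6A)$. A phase shift on $\Psi_s$ costs $\tilde O(A)$ calls.

*Preparation.* The state $\Psi_0$ is known. Increase $s$ to $n^{-1/4}$ in steps of at most $1/\sqrt{n(J+1)}$. Each step turns each factor through an angle of at most $1/\sqrt n$. Consecutive states thus have overlap at least $\cos^n(1/\sqrt n)\ge1/2$. Fixed-point amplification follows this path with $\tilde O(n^{1/4})$ phase shifts.

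*Search.* At $s=n^{-1/4}$, register $u^*$ is at level $J$ with probability at least $s^2/(e(J+2))$. Amplify the event that some register is at level $J$, using $\tilde O(n^{1/4})$ phase shifts, and measure. Conditioned on this event, the probability that any index with $c_u>-1/2$ is at level $J$ is at most $en(J+2)2^{-J}\le0.1$.

Repeat $O(\log(1/\delta))$ times for each value of $t$. Estimate every candidate entry within $1/8$, and accept it if the estimate is at most $-3/8$. If no candidate is accepted, report that no entry is at most $-1$. ∎

**Lemma 6.** If $E(p_0)\ge1$, an update can be found with $\lesssim N^{5/4}2^{O(\sqrt{\log N})}$ queries.

*Proof.* We hash the examples into smooth buckets, so that a misclassified example makes one bucket negative. Set

$$
k=\lceil\sqrt{\log_2N}\rceil,\quad\theta=\frac{g^2}{10},\quad\epsilon=\frac{g^2}{100(M+1)},\quad R=\lceil36(2N/\epsilon)^{1/k}\rceil .
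$$

Draw $\omega_1,\dots,\omega_k$ independently from $\mathcal N(0,(4/\theta)^2I)$. For $u\in\mathbb Z_R^k$, define

$$
\phi_u(x)=\prod_{l=1}^kF\Big(\omega_l\cdot x-\frac{2\pi u_l}R\Big),\qquad F(a)=\Big|\frac1R\sum_{j=0}^{R-1}e^{ija}\Big|^2 .
$$

There are $n=R^k\lesssim37^kN$ buckets.

*Isolation.* Fix a misclassified example $(x^*,y^*)$, and choose $u^*$ by rounding each $\omega_l\cdot x^*$ to a multiple of $2\pi/R$. Then $\phi_{u^*}(x^*)\ge(4/\pi^2)^k\ge3^{-k}$.

Call $x_i$ *far* if $\|x_i-x^*\|\ge\theta/4$. For a far point, $\omega_l\cdot(x_i-x^*)$ is Gaussian with variance at least 1, so its density modulo $2\pi$ is below $0.6$. Also $F(a)\le\min\{1,\pi^2/(Ra)^2\}$ for $|a|\le\pi$. Hence $\max_{|a'-a|\le\pi/R}F(a')$ integrates to at most $6\pi/R$ over a period. It follows that $\mathbb E\phi_{u^*}(x_i)\le(12/R)^k$. By Markov's inequality, with probability at least $0.4$,

$$
\sum_{i\text{ far}}\phi_{u^*}(x_i)\le\epsilon3^{-k}\quad\text{and}\quad\sum_l\|\omega_l\|\lesssim1 .
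$$

We repeat the construction logarithmically many times, discard draws that violate the second bound, and try both values of $y^*$.

*A negative entry.* Let $q$ be $p_0$ with its bias decreased by $y^*\theta$. Define

$$
\zeta(x)=\frac{\sin(\epsilon\,q\cdot\bar x)}\epsilon,\qquad c_u=\sum_iy_i\phi_u(x_i)\zeta(x_i).
$$

On the unit ball, $|\zeta|\le2$ and $|\zeta-q\cdot\bar x|\le2\epsilon^2\le\theta/4$. Every example that is not far has label $y^*$ and satisfies $y_i\zeta(x_i)\le-\theta/2$. Therefore $c_{u^*}\le-\beta$, where $\beta=3^{-k}\theta/4$.

*Access to $c$.* Expanding $F$ gives

$$
c_u=\frac1n\sum_{j}\kappa_je^{-2\pi i\,j\cdot u/R}\,d_j,\qquad d_j=\sum_iy_i\zeta(x_i)e^{i\sum_lj_l\omega_l\cdot x_i},
$$

where $j\in\{1-R,\dots,R-1\}^k$ and $0\le\kappa_j\le1$. Each $d_j$ combines two values of $Y$ with total weight $1/\epsilon$, at frequencies of norm $\lesssim R$.

Applying Lemma 2 to a uniform superposition of $j$ block-encodes $(2R-1)^{-k/2}d$, divided by a factor $\lesssim NR$. Each residue class modulo $R$ contains at most $2^k$ values of $j$. The known map from $(2R-1)^{-k/2}d$ to $c$ therefore has norm at most $2^k$. So Lemma 5 applies to $c/\beta$ with $A\lesssim N2^{O(k)}$. Within the stated cost, it returns $u$ with $c_u\le-\beta/4$.

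*The update.* Put $v_u=\sum_i\phi_u(x_i)y_i\bar x_i$ and $m_u=\sum_i\phi_u(x_i)$. Since $|\zeta|\le2$, we have $m_u\ge\beta/8$. The weights are nonnegative, so $p^*\cdot v_u\ge g\|v_u\|$ and $\|v_u\|\ge gm_u$. Finally, $c_u<0$ gives

$$
p_0\cdot v_u\le\tfrac54\theta m_u\le\tfrac g8\|v_u\| .
$$

Replace $q$ by each coordinate vector in turn and estimate the resulting entry $c_u$. With $\lesssim N2^{O(k)}$ queries, this determines $v_u$ within $g^2m_u/16$. The normalized estimate is within $g/8$ of $v_u/\|v_u\|$, so it is an update. ∎

## V. Optimality

Throughout this section, $N$ is sufficiently large and $M\ge C\log N$ for a sufficiently large absolute constant $C$.

**Lemma 7.** For $\gamma\le1/8$, training requires $\Omega(N/\sqrt\gamma)$ queries, even with the shuffled oracle.

*Proof.* We use the weighted adversary bound [19]. Consider a joint distribution of a no-input $f$ and a yes-input $f'$. Suppose that, whenever a pair in its support differs at a position $e$,

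$$
\Pr[f_e\ne f'_e\mid f]\cdot\Pr[f_e\ne f'_e\mid f']\le\upsilon^2 .
$$

Then distinguishing yes-inputs from no-inputs requires $\Omega(1/\upsilon)$ queries.

Work in dimension $d=\lceil32\ln(2N)\rceil$. Fix $N-2$ positive *background* examples on the unit sphere. By the relative Vapnik–Chervonenkis bound [20], they can be chosen so that every halfspace of spherical measure $\mu$ contains $N\mu(1\pm\frac14)\pm O(d\log N)$ of them.

Draw a uniform unit vector $x$, conditioned on having inner product at most $1/4$ with every background example. This condition has probability at least $1-Ne^{-d/32}\ge1/2$. A yes-instance adds a negative example at $x/2$ and a positive example at $(1/2-2\gamma)x$. The hyperplane $(-x,1/2-\gamma)$ separates it with margin $\gamma$.

The no-instance puts both added examples at the origin, so it has no separator. A training algorithm distinguishes the two cases with $O(\sqrt N)$ further queries to check its output.

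Fix a hyperplane $p$. Its *far side* is the set of points classified differently from the origin. Let $m\le3N/4$ be the number of background examples there, and let $q$ be the probability that $p$ separates the two added examples of a yes-instance. Appendix B shows that

$$
q=O\big(\gamma(m+1)/N\big).\tag{3}
$$

Call an entry of column $p$ *marked* if it equals the verdict that a positive example on the far side would receive. The no-instance has $m+1$ marked entries. A yes-instance has $m$ if $p$ separates the added examples, and $m+1$ otherwise.

Draw $f$ by shuffling the columns of the no-instance uniformly and independently. Then draw $x$. In each column that separates the added examples, flip a uniformly random marked entry. The result $f'$ is a shuffled oracle for the yes-instance.

Given $f$, a specified entry flips with probability at most $q/(m+1)$. Given $f'$, symmetry shows that it was flipped with probability at most $1/(N-m)\le4/N$. By Eq. (3), the product is $O(\gamma/N^2)$. ∎

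**Lemma 8.** For fixed $\eta\in(0,1/2)$ and $\gamma\le1/4$, Problem 1 requires $N^{5/4-o(1)}$ queries.

*Proof.* Fix a small $\kappa>0$, and suppose an algorithm makes $T\le N^2$ queries. Constants may depend on $\kappa$ and $\eta$. Put

$$
\epsilon=N^{-\kappa},\qquad R=\lceil N^{2\kappa}\rceil,\qquad n=\lfloor N/(10R)\rfloor .
$$

*The data sets.* Choose $2n$ unit vectors $x_u$, called sites, in a subspace of dimension $O(\log N)$, with pairwise inner products at most $1/2$. Call $c\in\mathbb Z^{2n}$ *proper* if one entry $c_u$ equals $-1$ and all others lie in $[1,2R]$.

A proper $c$ defines a data set of size $N$. It has one negative example at $x_u$, it has $c_v$ positive examples at every other site $x_v$, and it has $N-2-\sum_vc_v$ positive examples at the origin, where the sum includes $u$. The hyperplane $(-x_u,3/4)$ has margin $1/4$. Every separator identifies $u$ as the only site on its negative side.

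By Eq. (1),

$$
\chi(p)=\frac{N-2}N\operatorname{sgn}b+\frac2N\,s_p\cdot c,\qquad s_p(u)=\frac{\operatorname{sgn}(p\cdot\bar x_u)-\operatorname{sgn}b}2 .\tag{4}
$$

We use this formula to define $\chi(p)$ for all $c\in\mathbb Z^{2n}$. Let $S$ be the set of all vectors $\pm s_p$. Sauer's lemma for halfspaces gives $\log|S|=O(\log^2N)$.

*The frequencies of the algorithm.* Take the oracle to be a one-qubit rotation through the angle

$$
\vartheta(\chi)=\frac\pi4+\frac12\arcsin\big((1-2\eta)\chi\big).
$$

Because $\eta>0$, this function on $[-1,1]$ extends to a smooth $2\pi$-periodic real function. Truncate the Fourier series of the rotation matrix at degree $\lceil N^\kappa\rceil$ and rescale slightly. The result is a contraction for every real $\chi$, and is within $N^{-3}$ of the rotation on $[-1,1]$.

Run the algorithm with this approximation. Let $P_u(c)$ be the squared norm of the final component whose output identifies $u$. Then $P_u\ge0$ and $\sum_uP_u\le1$ for every $c$. For proper $c$ with $c_u=-1$, we have $P_u(c)\ge2/3-o(1)$.

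By Eq. (4), each $P_u$ is a finite linear combination of exponentials $e^{ik\cdot c}$ with

$$
k\in t\operatorname{conv}(S),\qquad t=4T\lceil N^\kappa\rceil/N .
$$

*A held-out set of sites.* We use the sampling argument behind margin bounds for voting classifiers [21]. Let $m=\lceil2t^2\epsilon^{-2}\ln(8n)\rceil$. Given $k\in t\operatorname{conv}(S)$, average $m$ independent elements of $tS$ with mean $k$. By Hoeffding's inequality, with positive probability the average is within $\epsilon$ of $k$ in every coordinate. So $t\operatorname{conv}(S)$ has an $\epsilon$-net in the maximum norm of size at most $|S|^m$.

Write $|a|_\circ$ for the distance from $a$ to $2\pi\mathbb Z$, and put $D=\lceil m\log_2|S|\rceil$. Choose a random set $H$ of $n$ sites. If a net point has more than $D$ coordinates with $|k_u|_\circ>2\epsilon$, then $H$ misses all of them with probability below $2^{-D}$. By a union bound, we can fix $H$ that meets every such set of coordinates. Passing from the net to any $k\in t\operatorname{conv}(S)$ gives

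$$
|k_u|_\circ\le\epsilon\ \text{ for all }u\in H\quad\Longrightarrow\quad\#\{u:|k_u|_\circ>3\epsilon\}\le D.\tag{5}
$$

*A polynomial of low degree.* Appendix C constructs probability distributions $\nu,\nu_0,\nu_1$ on $\mathbb Z$ with the following properties, where hats denote characteristic functions:

- $\hat\nu(a)=0$ when $|a|_\circ>\epsilon$.
- $\hat\nu_0(a)=\hat\nu_1(a)$ when $|a|_\circ\le3\epsilon$.
- Both $\nu$ and $\nu_0$ give mass at least $1-N^{-2}$ to $[1,2R]$, and $\nu_1(-1)=\Omega(1)$.

The pair $\nu_0,\nu_1$ plays the role of the inner dual polynomial in Ref. [8].

Let $\xi\in\{0,1\}^n$ be indexed by the sites outside $H$. Draw the entries of $c$ independently, with $c_u\sim\nu$ on $H$ and $c_u\sim\nu_{\xi_u}$ elsewhere. Define

$$
Q(\xi)=\sum_{u\notin H}\xi_u\,\mathbb E P_u(c).
$$

A frequency $k$ contributes a multiple of

$$
\prod_{v\in H}\hat\nu(k_v)\prod_{v\notin H}\hat\nu_{\xi_v}(k_v)
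$$

to $\mathbb EP_u(c)$. By (5), either the first product vanishes or the second depends on at most $D$ bits of $\xi$. Hence $Q$ has degree at most $D+1$.

We also have $0\le Q\le1$ on the cube, $Q(0)=0$, and $Q(\xi)=\Omega(1)$ whenever $\xi$ has Hamming weight one. Nisan and Szegedy showed that every such polynomial has degree $\Omega(\sqrt n)$ [22]. Thus $t^2\epsilon^{-2}\log^3N=\Omega(\sqrt n)$, which gives $T=\Omega(N^{5/4-3\kappa})$. Since $\kappa$ was arbitrary, the lemma follows. ∎

We collect the results in one theorem.

**Theorem 9.** There is an absolute constant $C$ with the following property. For sufficiently large $N$, $M\ge C\log N$ and $\gamma\le1/8$, the query complexity $T_\eta$ of Problem 1 satisfies

$$
\Omega(N/\sqrt\gamma)\le T_0\le N\,\mathrm{poly}(\log N,1/\gamma),
$$

and, for each fixed $\eta\in(0,1/2)$,

$$
N^{5/4-o(1)}\le T_\eta\le N^{5/4}\,2^{O(\sqrt{\log N})}\,\mathrm{poly}(1/\gamma).
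$$

The upper bounds hold for all $M$ and all $\gamma\in(0,1]$. The noiseless bounds also hold for the shuffled oracle.

*Proof.* Lemmas 1, 4 and 6 give the upper bounds, and Lemmas 7 and 8 give the lower bounds. One shuffled query implements a noiseless counting query, so the noiseless bounds hold in both models. ∎

## VI. Conclusion

We have determined how far counting alone can improve version space training. At fixed margin $\gamma\le1/8$ and dimension at least $C\log N$, the optimal exponent of $N$ is $1$ without noise and $5/4$ with fixed noise. The exponent $1/2$ of online quantum training therefore depends on information about individual examples that counts discard.

The proof of Lemma 8 also applies to algorithms that alternate data-independent operations with evolutions $e^{-i\tau_jE(p)}$ under the training error. Their frequencies lie in $2\sum_j|\tau_j|\operatorname{conv}(S)$. On the same data sets, they therefore need total evolution time at least $N^{1/4-o(1)}$, whatever driver is used.

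The optimal dependence on the margin remains open, as does the complexity in dimensions below $\log N$. We have counted only queries, and have not optimized gates or memory.

## Appendix A: Proof of Lemma 3

For a standard Gaussian vector $G$, put

$$
V=-\mathbb E\big[G\,E(p+\sigma G)\big]=\sum_i\varphi(p\cdot z_i/\sigma)\,z_i .
$$

Writing $B=B(p)$, we have $gB\le p^*\cdot V\le\|V\|\le B$.

Clip each coordinate of $G$ to $[-\ell,\ell]$ in the factor multiplying $E$. This changes $V$ by at most $\delta=2(M+1)N\ell\varphi(\ell)$, which is negligible. Coordinate $j$ becomes $N\ell(a_j^--a_j^+)$, where

$$
a_j^\pm=\mathbb E\Big[\min\{(\pm G_j)_+/\ell,\,1\}\,\frac{E(p+\sigma G)}N\Big]\le\frac{\bar E(p)}N .
$$

Each $a_j^\pm$ is the acceptance probability of a one-query circuit. Apply amplitude estimation with $T=1,2,4,\dots$, using error probabilities with negligible sum. The resulting estimate $\hat V$ has the computable error bound

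$$
\rho=\delta+N\ell\sum_{j,\pm}\Big(\frac{2\sqrt{\hat a_j^\pm}}T+\frac1{T^2}\Big),\qquad \rho-\delta\lesssim\frac{\sqrt{N\bar E(p)}}T+\frac N{T^2}.
$$

Stop when $\rho\le g\|\hat V\|/64$, and return $v=\hat V/\|\hat V\|$. Stopping is guaranteed once $\rho\le g^2B/100$, which gives the query bound.

On stopping, $v$ is within $g/32$ of $V/\|V\|$, so it is valid. Also $B\ge\|V\|\ge\rho\ge\delta$. Splitting the sum for $V$ according to whether $|p\cdot z_i|\le\ell\sigma$ gives $|p\cdot V|\le\sigma(\ell B+\delta)\le2\sigma\ell B$. Hence

$$
|p\cdot v|\le2\sigma\ell/g+g/32=g/16 .
$$

∎

## Appendix B: Proof of Eq. (3)

If $w=0$, then $q=0$. Otherwise, let $\tau$ be the distance from the hyperplane to the origin. We may assume $\tau\le1/2$, since again $q=0$ if not.

One coordinate of a uniform unit vector has density $\rho(a)=\Theta(\sqrt d)(1-a^2)^{(d-3)/2}$. The added examples are separated only if the coordinate of $x$ toward the far side lies in $[2\tau,\,2\tau/(1-4\gamma)]$. This interval has length at most $16\gamma\tau$, and conditioning costs a factor of at most 2. With $s=\tau\sqrt d$,

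$$
q\le32\gamma\tau\rho(2\tau)=O(\gamma s\,e^{-1.9s^2}).
$$

For large $d$, the far side has spherical measure

$$
\mu\ge d^{-1/2}\rho(\tau+d^{-1/2})=\Omega\big(e^{-0.7(s+1)^2}\big),
$$

where we used $1-a\ge e^{-1.4a}$ for $0\le a\le0.3$. Hence $q=O(\gamma\mu^2)$.

If $\mu\le N^{-1/2}$, then $\mu^2\le1/N$. Otherwise, the choice of the background gives $m\ge N\mu/2$. In both cases $\mu^2\le2(m+1)/N$. ∎

## Appendix C: The distributions in Lemma 8

For a Schwartz function $\beta$, Poisson summation gives

$$
\sum_{j\in\mathbb Z}\epsilon\beta(\epsilon j)e^{iaj}=\sum_{l\in\mathbb Z}\hat\beta\Big(\frac{a+2\pi l}\epsilon\Big).
$$

Choose a nonzero $\beta\ge0$ with $\hat\beta$ supported in $[-1,1]$, and let $\nu(j)$ be proportional to $\beta(\epsilon(j-R))$. Then $\hat\nu$ has the required support. Since $\epsilon R\ge N^\kappa$, the mass outside $[1,2R]$ decays faster than every power of $N$.

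Next, let $r=\lceil3/\kappa\rceil$, and consider the signed measure

$$
\Delta_0=2^{-r}\sum_{j=0}^r(-1)^j\binom rj\delta_{2j-1}.
$$

It has mass $2^{-r}$ at $-1$. Its negative part has mass $1/2$ and is supported in $[1,2R]$.

Choose a real Schwartz function $\beta_1$ whose transform equals 1 on $[-3,3]$ and vanishes outside $[-4,4]$. Put $\lambda(j)=\epsilon\beta_1(\epsilon j)$ and $\Delta=\Delta_0-\Delta_0*\lambda$. Then $\hat\Delta(a)=0$ for $|a|_\circ\le3\epsilon$. The correction $\Delta_0*\lambda$ is an $r$th finite difference of $\lambda$, so its total variation is $O(\epsilon^r)=O(N^{-3})$.

Since $\hat\Delta(0)=0$, the positive and negative parts of $\Delta$ have the same mass, $1/2+O(N^{-3})$. Normalize them to obtain $\nu_1$ and $\nu_0$, respectively. All the required properties follow. ∎

## References

1. L. K. Grover, *A fast quantum mechanical algorithm for database search*, STOC (1996).
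2. A. Kapoor, N. Wiebe and K. M. Svore, *Quantum perceptron models*, NIPS (2016).
3. T. Li, S. Chakrabarti and X. Wu, *Sublinear quantum algorithms for training linear and kernel-based classifiers*, arXiv:1904.02276.
4. P. Liao, B. C. Sanders and T. Byrnes, *Quadratic quantum speedup for perceptron training*, arXiv:2109.04695.
5. X. Sun, M. Roget, G. Di Molfetta and H. Kadri, *On quantum perceptron learning via quantum search*, arXiv:2503.17308.
6. V. Feldman, *Distribution-independent evolvability of linear threshold functions*, COLT (2011).
7. A. Belovs, *Learning-graph-based quantum algorithm for k-distinctness*, FOCS (2012).
8. M. Bun, R. Kothari and J. Thaler, *The polynomial method strikes back*, STOC (2018).
9. A. Gilyén, S. Arunachalam and N. Wiebe, *Optimizing quantum optimization algorithms via faster quantum gradient computation*, SODA (2019).
10. G. Brassard, P. Høyer, M. Mosca and A. Tapp, Contemp. Math. **305**, 53 (2002).
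11. A. Gilyén, Y. Su, G. H. Low and N. Wiebe, *Quantum singular value transformation and beyond*, STOC (2019).
12. T. J. Yoder, G. H. Low and I. L. Chuang, Phys. Rev. Lett. **113**, 210501 (2014).
13. A. Ambainis, *Variable time amplitude amplification and quantum algorithms for linear algebra problems*, STACS (2012); S. Chakraborty, A. Gilyén and S. Jeffery, *The power of block-encoded matrix powers*, ICALP (2019).
14. R. I. Arriaga and S. Vempala, *An algorithmic theory of learning: robust concepts and random projection*, FOCS (1999).
15. A. B. J. Novikoff, *On convergence proofs on perceptrons*, Symposium on the Mathematical Theory of Automata (1962).
16. A. R. Barron, IEEE Trans. Inf. Theory **39**, 930 (1993).
17. Y. T. Lee, A. Sidford and S. Vempala, *Efficient convex optimization with membership oracles*, COLT (2018).
18. F. Magniez, A. Nayak, J. Roland and M. Santha, SIAM J. Comput. **40**, 142 (2011); R. D. Somma and S. Boixo, SIAM J. Comput. **42**, 593 (2013); P. Wocjan and A. Abeyesinghe, Phys. Rev. A **78**, 042336 (2008).
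19. A. Ambainis, J. Comput. Syst. Sci. **64**, 750 (2002), in the form stated by S. Aaronson, SIAM J. Comput. **35**, 804 (2006).
20. D. Haussler, Inf. Comput. **100**, 78 (1992).
21. R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee, Ann. Statist. **26**, 1651 (1998).
22. N. Nisan and M. Szegedy, Comput. Complexity **4**, 301 (1994).
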